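\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\def\cI{\mathcal{I}}
\def\E{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\br{\mathrm{BR}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf A Short Proof and a Correction of Doubly Robust Inference with Multiple Distributed Single-arm Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When treatments have been studied only in separate single-arm trials whose data cannot be pooled, the distributed augmented calibration weighting (DAC) method of Zhu et al.\ (2025) compares them on any combination of the trial populations. Its main theorem states that a bias-reduced DAC estimator gives doubly robust inference and minimizes the squared first-order bias. We give a short proof of the valid part of this theorem and show that the rest is false. The proof reads the estimating equations as two orthogonality relations. One gives a rate for the correct working model, and the other controls the product bias. No rate is needed for the misspecified model. The stated variance is valid for a single target site or correct outcome models. Otherwise it can be too small by an arbitrarily large factor, and we give the missing term. Fitting one outcome model per target site restores doubly robust inference for every target population.
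\end{abstract}

\section{Introduction}

Health technology assessments often have to compare drugs that were tested in different single-arm trials by sponsors who release only aggregated data. The DAC method of \citet{zhu} addresses this problem by combining a local outcome regression with calibration weights between sites. Either working model may be wrong, so it matters whether the resulting confidence intervals survive the failure of one of them.

Theorems 1--3 of \citet{zhu} give the efficient influence function, doubly robust consistency, and efficiency under a product rate condition. Their Theorem 4, which we take as the main theorem, concerns a bias-reduced estimator with generalized linear working models. It makes two claims.
\begin{enumerate}[label=(C.\arabic*)]
\item\label{c1} If one working model is correct for each treatment, the estimator is asymptotically normal. Its variance is the second moment of the influence function formula at the limiting working models, and the plug-in variance estimator is consistent.
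\item\label{c2} Even if both models are wrong, the limiting nuisance parameters minimize the squared first-order bias over the parameter space.
\end{enumerate}

This paper makes two contributions. First, we derive the limit law of that estimator in every case covered by \ref{c1}. The argument uses no joint expansion of the nuisance estimators and no rate for a misspecified model. It rests on one identity and one reduction, which also yield Theorems 1--3 in a few lines each.

Second, we show that the main theorem cannot be proved at its stated strength. Claim \ref{c1} holds for a single target site, and for any target population when the outcome models are correct. It can fail in the remaining case. Claim \ref{c2} fails already for constant working models. A site-specific version of the estimator satisfies \ref{c1} for all target populations.

The technical Assumptions 4--7 of \citet{zhu} and their proofs are in a supplement that was not available to us. We therefore state our own regularity conditions, which are of the usual kind, and cannot certify that they coincide with theirs. Our counterexamples have finite support, smooth links, unique roots and nonsingular Jacobians.

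\subsection{Related Work}

Augmented weighting goes back to \citet{rrz}. The product form of its bias is well known \citep{robins,rotnitzky}, as is its use in deriving influence functions and limit laws \citep{kennedy}. Our proofs of Theorems \ref{t1}--\ref{t3} are compressed versions of these standard arguments, and we claim no new idea for them.

The bias-reducing equations are due to \citet{kim} and \citet{vv}; see also \citet{tan}. The shortest earlier proof of doubly robust inference that we know is that of \citet[Proposition 1]{av}, for a single treatment mean. It expands the estimator in all nuisance parameters and relies on convergence rates for both models, proved separately. Here only one rate is needed, and it is read directly from one of the equations. The general idea of controlling the product bias through additional score equations also appears in \citet{benkeser} and \citet{vdl}.

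Two earlier observations are close to our corrections. \citet{av} point out that bias-reduced estimation selects a saddle point of the bias. \citet{xu} show that with multi-valued treatments the bias-reducing equations over-identify the outcome model, and they introduce a separate copy of that model for each target group. Our site-specific estimator applies their idea to DAC.

\subsection{Overview of the Paper}

Section \ref{s2} gives the setting and the product identity. Section \ref{s3} reduces inference to the study of that product, and Section \ref{s4} explains how the estimating equations control it. Section \ref{s5} states the theorems, Section \ref{s6} gives the counterexamples, and Section \ref{s7} concludes. The proofs are in the Supplementary Material (SM), which follows the references.

\section{Preliminaries}\label{s2}

We observe $N$ independent copies of $Z=(D,Y,X)\sim P$. Here $D\in\{1,\dots,K\}$ labels both the site and its treatment, $X$ is a covariate vector, and $Y$ is an outcome with $\E Y^2<\infty$. Each site has positive probability. The site sizes are thus random, as in the simulations of \citet{zhu}. Write $I_j=I(D=j)$, and let $Y(j)$ be the potential outcome under treatment $j$.

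Fix treatments $k\ne k'$ and a nonempty set $\cI$ of target sites. From now on $\ell$ ranges over $\{k,k'\}$ and $j$ over $\cI$. Put
\[
\pi=\pr(D\in\cI),\qquad \mu_\ell=\E\{Y(\ell)\mid D\in\cI\},\qquad \tau=\mu_{k'}-\mu_k .
\]
The causal assumptions are those of \citet{zhu}.

\begin{assumption}[Consistency]\label{a1}
$Y=Y(D)$.
\end{assumption}
\begin{assumption}[Exchangeability]\label{a2}
Given $X$, the vector $(Y(1),\dots,Y(K))$ is independent of $D$.
\end{assumption}
\begin{assumption}[Positivity]\label{a3}
The ratio of the covariate densities at any two sites is bounded away from zero.
\end{assumption}

We write $Ph=\int h\,dP$, holding fixed any estimates inside $h$. The sample mean is $P_Nh$, and $\|h\|^2=Ph^2$. Define
\[
m_\ell=\E(Y\mid X,D=\ell),\qquad w_{j\ell}=\frac{\pr(D=j\mid X)}{\pr(D=\ell\mid X)},\qquad \ip{A}{B}_\ell=P(I_\ell AB).
\]
By positivity, $w_{j\ell}$ is bounded and $m_\ell\in L_2(P)$. For square-integrable working functions $f_j(X)$ and $v_j(X)$, define the score
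\[
\psi_\ell(f,v)=\sum_j\bigl\{I_j(f_j-\mu_\ell)+I_\ell v_j(Y-f_j)\bigr\}.
\]
Its mean is a product of errors.

\begin{proposition}\label{p1}
Under Assumptions \ref{a1}--\ref{a3},
\begin{equation}\label{product}
P\psi_\ell(f,v)=-\sum_j\ip{v_j-w_{j\ell}}{f_j-m_\ell}_\ell .
\end{equation}
\end{proposition}

\section{Distributed Augmented Calibration Method}\label{s3}

Let $\hat\pi=P_NI(D\in\cI)$. Given fitted functions $\hat f_{j\ell}$ and $\hat v_{j\ell}$, set
\begin{equation}\label{est}
\hat\mu_\ell=\hat\pi^{-1}P_N\sum_j\bigl\{I_j\hat f_{j\ell}+I_\ell\hat v_{j\ell}(Y-\hat f_{j\ell})\bigr\},\qquad \hat\tau=\hat\mu_{k'}-\hat\mu_k .
\end{equation}
The DAC estimator takes a common regression $\hat f_{j\ell}=\hat m_\ell$ and weights $\hat v_{j\ell}=\hat w_{j\ell}$. Grouping the sample mean by site gives its distributed form.

Write $\psi=\psi_{k'}-\psi_k$. We use $\hat\psi$, $\psi^*$ and $\psi^0$ for this score at the fitted, limiting and true functions, respectively. The estimation error and the plug-in estimator $\hat B$ of the asymptotic variance satisfy
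\begin{equation}\label{error}
\hat\pi(\hat\tau-\tau)=P_N\hat\psi,\qquad
\hat\pi^{2}\hat B=P_N\bigl\{\hat\psi-I(D\in\cI)(\hat\tau-\tau)\bigr\}^2 .
\end{equation}

Say that a random function $\hat h$ \emph{converges regularly} to $h\in L_2(P)$ if $\|\hat h-h\|\to_p0$ and, with probability tending to one, $\hat h$ lies in a fixed $P$-Donsker class. The next result leaves only the product \eqref{product} to be studied.

\begin{proposition}\label{p2}
Suppose that $\hat\psi$ converges regularly to $\psi^*$, that $P\psi^*=0$, and that $P\hat\psi=P_N\rho+o_p(N^{-1/2})$ for a fixed mean-zero $\rho\in L_2(P)$. Then
\begin{equation}\label{limit}
\sqrt N(\hat\tau-\tau)\to_d \mathcal N\bigl(0,\ \|\psi^*+\rho\|^2/\pi^2\bigr),\qquad \hat B\to_p\|\psi^*\|^2/\pi^2 .
\end{equation}
\end{proposition}

\section{Distributed Doubly Robust Inference}\label{s4}

Consider the working models $f_\beta=h_m(\beta^Tg(X))$ and $v_\gamma=h_w(\gamma^Ta(X))$, with $\beta,\gamma\in\Theta=[-M,M]^p$. The two dimensions are equal, as \citet{zhu} require for identification. A dot denotes the gradient in the parameter. For treatment $\ell$, the outcome model is \emph{correct} if $m_\ell=f_\beta$ for some $\beta\in\Theta$. The weight models are \emph{correct} if each $w_{j\ell}$ equals $v_{\gamma_j}$ for some $\gamma_j\in\Theta$.

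The bias-reduced estimator $\hat\tau^{\br}$ uses the parameters $\hat\beta_\ell$ and $(\hat\gamma_{j\ell})_{j\in\cI}$ that solve $P_NU_{j\ell}=0$ for all $j$ and $P_NV_\ell=0$, where
\begin{equation}\label{ee}
U_{j\ell}=\dot f_\beta\,(I_j-I_\ell v_{\gamma_j}),\qquad
V_\ell=I_\ell\sum_j\dot v_{\gamma_j}(Y-f_\beta).
\end{equation}
Claim \ref{c1} is the assertion that \eqref{limit} holds for $\hat\tau^\br$ with $\rho=0$. The bias in \ref{c2} is $b=P\psi/\pi$, viewed as a function of the nuisance parameters.

Conditioning on $(X,D)$ and then on $X$ gives
\begin{equation}\label{orth}
PU_{j\ell}=-\ip{\dot f_\beta}{v_{\gamma_j}-w_{j\ell}}_\ell,\qquad
PV_\ell=-\sum_j\ip{\dot v_{\gamma_j}}{f_\beta-m_\ell}_\ell .
\end{equation}
These two relations drive the proof. They make the error of each model nearly orthogonal to the gradient of the other. The error of a correct model is, to first order, a linear combination of the entries of its own gradient, so the product \eqref{product} should be negligible. There is one obstacle. The second relation controls only a sum over $j$, whereas each $\hat\gamma_{j\ell}$ has its own estimation error.

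To remove this obstacle, solve the equations separately for each singleton target $\{j\}$, obtaining a pair $(\hat\beta_{j\ell},\hat\gamma_{j\ell})$. The \emph{site-specific estimator} $\hat\tau^{\mathrm S}$ is \eqref{est} with $\hat f_{j\ell}=f_{\hat\beta_{j\ell}}$ and $\hat v_{j\ell}=v_{\hat\gamma_{j\ell}}$.

\begin{remark}
Suppose that $h_m$ is the identity. The equations $P_NU_{j\ell}=0$ then do not involve $\beta$, and they make the outcome fits cancel from \eqref{est}. Thus $\hat\tau^{\mathrm S}=\hat\tau^\br$, and only the variance estimate changes. Two communication rounds still suffice. In the first, sites exchange their sizes and their means of $g(X)$. In the second, each site reports its $K$ regression coefficient vectors and the sum of $RR^T$ over its patients, where $R$ lists $1$, $g(X)$ and its $K$ weighted residuals. At that site, the summands in \eqref{est} and the expression squared in \eqref{error} are linear forms in $R$ with coefficients known to the center.
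\end{remark}

\section{Asymptotic Properties}\label{s5}

Theorems \ref{t1}--\ref{t4} are numbered as in \citet{zhu}. Assumptions \ref{a1}--\ref{a3} are in force throughout.

\begin{theorem}\label{t1}
In the nonparametric model, the efficient influence functions of $\mu_\ell$ and $\tau$ are $\psi^0_\ell/\pi$ and $\psi^0/\pi$.
\end{theorem}

The next two results concern DAC with general nuisance estimators.

\begin{assumption}[Complexity]\label{a4}
With probability tending to one, the $\hat w_{j\ell}$ are bounded by a constant and $\hat\psi$ lies in a fixed $P$-Donsker class.
\end{assumption}

Remark \ref{primitive} in the SM gives alternative conditions on the two working model classes themselves.

\begin{theorem}\label{t2}
Let Assumption \ref{a4} hold, and let $\|\hat m_\ell-m^*_\ell\|\to_p0$ and $\|\hat w_{j\ell}-w^*_{j\ell}\|\to_p0$ for square-integrable limits. If, for each $\ell$, either $m^*_\ell=m_\ell$ or $w^*_{j\ell}=w_{j\ell}$ for all $j$, then $\hat\tau\to_p\tau$. A Glivenko--Cantelli class may replace the Donsker class here.
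\end{theorem}

\begin{theorem}\label{t3}
Let Assumption \ref{a4} hold. Suppose that, for all $j$ and $\ell$, the errors $\|\hat m_\ell-m_\ell\|$ and $\|\hat w_{j\ell}-w_{j\ell}\|$ are $o_p(1)$ and their product is $o_p(N^{-1/2})$. Then $\sqrt N(\hat\tau-\tau)\to_d\mathcal N(0,B)$ and $\hat B\to_pB$, where $B=\|\psi^0\|^2/\pi^2$ is the efficiency bound.
\end{theorem}

We now turn to the parametric models of Section \ref{s4}.

\begin{assumption}[Parametric regularity]\label{a5}
The following hold for each $\ell$.
\begin{enumerate}[label=(\roman*)]
\item The estimators solve their equations with probability tending to one, and have probability limits $\beta^*_\ell,\gamma^*_{j\ell}\in\Theta$.
\item The links are twice continuously differentiable. Near the limits, $f_\beta$, $v_\gamma$ and their first two derivatives are bounded by some $L(X)\ge1$ with $\E(L^4+L^2Y^2)<\infty$.
\item With the other parameters held at their limits, $PU_{j\ell}=0$ has at most one root $\gamma_j\in\Theta$, and $PV_\ell=0$ has at most one root $\beta\in\Theta$. The matrices $G_{j\ell}=P(I_\ell\dot f_{\beta^*_\ell}\dot v_{\gamma^*_{j\ell}}^T)$ and $\sum_jG_{j\ell}$ are nonsingular.
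\end{enumerate}
\end{assumption}

Part (i) is presupposed in the statement of the original theorem. For linear and log-linear models, the rank conditions in (iii) are among those in Section 4 of \citet{zhu}.

\begin{theorem}\label{t4}
Let Assumption \ref{a5} hold, and suppose that for each $\ell$ the outcome model or the weight models are correct. With $U^*_{j\ell}$ denoting $U_{j\ell}$ at the limiting parameters, put
\[
c_{j\ell}=\ip{\dot v_{\gamma^*_{j\ell}}}{m_\ell-f_{\beta^*_\ell}}_\ell,\qquad
\rho_\ell=\sum_jc_{j\ell}^TG_{j\ell}^{-1}U^*_{j\ell}.
\]
\begin{enumerate}[label=(\arabic*)]
\item The limits \eqref{limit} hold for $\hat\tau^\br$ with $\rho=\rho_{k'}-\rho_k$. Moreover, $\rho_\ell=0$ if $|\cI|=1$ or the outcome model for $\ell$ is correct.
\item The bias $b$ vanishes at the limiting parameters, which therefore minimize $b^2$.
\end{enumerate}
\end{theorem}

Thus \ref{c1} holds exactly when $\|\psi^*+\rho\|=\|\psi^*\|$. The site-specific estimator needs no such qualification.

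\begin{theorem}\label{t5}
Let Assumption \ref{a5} hold for each singleton target $\{j\}$, $j\in\cI$. Suppose that for each pair $(j,\ell)$ the model for $m_\ell$ or the model for $w_{j\ell}$ is correct. Then \eqref{limit} holds for $\hat\tau^{\mathrm S}$ with $\rho=0$.
\end{theorem}

Finally, for linear outcome models, \ref{c2} holds only when there is no bias to reduce.

\begin{proposition}\label{p3}
Let Assumption \ref{a5} hold with limits interior to $\Theta$, and let $h_m$ be the identity. If $b\ne0$ at the limiting parameters, then they are not even a local minimizer of $b^2$.
\end{proposition}

\section{Counterexamples}\label{s6}

Both examples use $h_m(t)=t$, $h_w(t)=e^t$ and $a=g$, which is the entropy balancing case of \citet{zhu}. We take $M$ large, $k'=1$, $k=2$ and $Y(2)=0$. Treatment 2 then contributes nothing to $\hat\tau^\br$, $\psi^*$ or $\rho$.

Assumption \ref{a5} is checked in the same way for both. The support is finite and the $G_{j\ell}$ are positive definite Gram matrices. Each weight equation is the first-order condition of a strictly convex problem, and the outcome equation is weighted least squares, so the roots are unique. The equations are smooth in the cell frequencies, so the implicit function theorem gives sample roots converging to the population roots found below.

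\begin{example}[Failure of \ref{c1}]
Let $K=3$, $\cI=\{2,3\}$, and let the site probabilities be $1-\pi,\pi/2,\pi/2$. At sites $1,2,3$, let $X+1$ be binomial with two trials and success probability $1/2,2/3,1/3$, respectively. Take $Y(1)=9X^2$ and $g=(1,X)^T$. Then $\tau=5$. All weight models are correct, since
\[
w_{21}=\kappa2^X,\quad w_{31}=\kappa2^{-X},\quad w_{22}=1,\quad w_{32}=4^{-X},\qquad \kappa=\frac{4\pi}{9(1-\pi)} .
\]
The limiting regression is the linear projection of $9X^2$ in the pooled target population. By symmetry it is the constant $5$. Hence, on $X\in\{-1,0,1\}$,
\[
\psi^*=I_1(w_{21}+w_{31})(9X^2-5)=10\kappa I_1(2X^2-1).
\]
The function $c_{j1}^TG_{j1}^{-1}g$ is the linear projection of $9X^2-5$ at site $j$. It equals $3X-1$ for $j=2$ and $-3X-1$ for $j=3$. Therefore
\begin{align*}
\rho&=(3X-1)(I_2-I_1w_{21})-(3X+1)(I_3-I_1w_{31}),\\
\psi^*+\rho&=8\kappa I_1(2X^2-1)+I_2(3X-1)-I_3(3X+1).
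\end{align*}
By Theorem \ref{t4}, the ratio of the true asymptotic variance to the claimed one is
\[
\frac{64\kappa^2(1-\pi)+4\pi}{100\kappa^2(1-\pi)}=\frac{16}{25}+\frac{81(1-\pi)}{400\pi}.
\]
At $\pi=0.1$ the ratio is $2.4625$, and the nominal $95\%$ interval has limiting coverage of about $79\%$. The limiting coverage tends to zero as $\pi\to0$. Adding independent centered noise to the outcomes increases both variances by the same amount, so the discrepancy is not caused by deterministic outcomes.
\end{example}

\begin{example}[Failure of \ref{c2}]
Take two equally likely sites, $\cI=\{2\}$ and $g=1$. Let $X$ be Bernoulli with mean $1/4$ at site 1 and $3/4$ at site 2, and let $Y(1)=X$. The limits $(\beta,\gamma)$ are $(1/4,0)$ for treatment 1 and $(0,0)$ for treatment 2. Varying only the first pair gives
\[
b(\beta,\gamma)=\beta-\tfrac34+e^\gamma(\tfrac14-\beta).
\]
The squared bias is $1/4$ at the limit and $0$ at $(5/4,-\log2)$.
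\end{example}

\section{Conclusion}\label{s7}

The asymptotic theory of DAC reduces to one product of errors. The Cauchy--Schwarz inequality controls it when both nuisance estimators converge fast enough, and the relations \eqref{orth} control it when only one parametric model is correct. For a target made of several sites, a common outcome regression leaves a first-order term that the plug-in variance omits. Site-specific regressions remove this term. With linear outcome models, they change neither the point estimate nor the number of communication rounds.

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of Propositions \ref{p1} and \ref{p2}}

\begin{proof}[Proof of Proposition \ref{p1}]
Assumptions \ref{a1}--\ref{a3} give $\E\{Y(\ell)\mid X,D\}=m_\ell$, so $\sum_jP\{I_j(m_\ell-\mu_\ell)\}=0$. Hence
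\[
P\psi_\ell=\sum_jP\{(I_j-I_\ell v_j)(f_j-m_\ell)\}.
\]
Now replace $I_j$ by $I_\ell w_{j\ell}$, which has the same conditional mean given $X$.
\end{proof}

The following lemma is standard; compare \citet[Lemma 19.24]{vdv} and \citet[Section 2.10]{vw}. We include a proof by the usual symmetrization device.

\begin{lemma}\label{lem}
If $\hat h$ converges regularly to $h$, then $\Delta=\hat h-h$ satisfies $(P_N-P)\Delta=o_p(N^{-1/2})$ and $P_N\Delta^2=o_p(1)$.
\end{lemma}

\begin{proof}
Adjoin $h$ to the Donsker class $\mathcal H$. The Donsker property includes asymptotic equicontinuity: for every $\eta>0$, in outer probability,
\[
\lim_{r\downarrow0}\limsup_{n\to\infty}\pr\Bigl\{\sup_{h'\in\mathcal H,\ \|h'-h\|<r}\sqrt n\,|(P_n-P)(h'-h)|>\eta\Bigr\}=0 .
\]
This gives the first assertion.

For the second, split the sample by independent fair signs $s_i$, and put $\xi_i=\Delta(Z_i)-P\Delta$. Applying the display to each of the two subsamples gives $S=\sum_is_i\xi_i=o_p(\sqrt N)$. Given the data, $S$ has second moment $A=\sum_i\xi_i^2$ and fourth moment at most $3A^2$. By the Paley--Zygmund inequality, $S^2\ge A/2$ with conditional probability at least $1/12$. Thus $\pr(A>2\eta N)\le12\,\pr(S^2>\eta N)\to0$. Finally, $P_N\Delta^2\le2A/N+2\|\Delta\|^2$.
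\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
By \eqref{error} and Lemma \ref{lem},
\[
\hat\pi(\hat\tau-\tau)=(P_N-P)\psi^*+P\hat\psi+o_p(N^{-1/2})=P_N(\psi^*+\rho)+o_p(N^{-1/2}).
\]
The central limit theorem and $\hat\pi\to_p\pi$ give the limit law. The triangle inequality in $L_2(P_N)$ gives
\[
\bigl|\hat\pi\hat B^{1/2}-\{P_N(\psi^*)^2\}^{1/2}\bigr|\le\{P_N(\hat\psi-\psi^*)^2\}^{1/2}+|\hat\tau-\tau|=o_p(1),
\]
and the law of large numbers gives the limit of $\hat B$.
\end{proof}

\section{Proofs of Theorems \ref{t1}--\ref{t3}}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $dP_t=(1+ts)\,dP$, where $s$ is bounded and $Ps=0$. Along this path, Bayes' formula shows that $w_{j\ell}$ changes by $O(t)$ uniformly and $m_\ell$ changes by $O(t)$ in $L_1(P)$. Apply \eqref{product} under $P_t$, using the true functions of $P$ as working functions. This gives
\[
tP(\psi^0_\ell s)=P_t\psi^0_\ell=\pi(P_t)\{\mu_\ell(P_t)-\mu_\ell(P)\}+O(t^2).
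\]
The derivative of $\mu_\ell(P_t)$ at zero is therefore $P(\psi^0_\ell s)/\pi$. These scores $s$ are dense in the mean-zero subspace of $L_2(P)$, which contains $\psi^0_\ell/\pi$. So this function is the efficient influence function. Subtraction gives the result for $\tau$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t2} and \ref{t3}]
By \eqref{product} and the Cauchy--Schwarz inequality,
\[
|P\hat\psi|\le\sum_{\ell,j}\|\hat w_{j\ell}-w_{j\ell}\|\,\|\hat m_\ell-m_\ell\| .
\]
In Theorem \ref{t2} this is $o_p(1)$. So is $(P_N-P)\hat\psi$, by the Glivenko--Cantelli property, and \eqref{error} gives consistency.

In Theorem \ref{t3} the bound is $o_p(N^{-1/2})$. With $\epsilon_\ell=I_\ell(Y-m_\ell)$,
\[
\hat\psi_\ell-\psi^0_\ell=\sum_j\bigl\{(I_j-I_\ell\hat w_{j\ell})(\hat m_\ell-m_\ell)+(\hat w_{j\ell}-w_{j\ell})\epsilon_\ell\bigr\}.
\]
The weights are bounded. So there is a constant $C$ such that, for every $t>0$, the $j$th summand has norm at most
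\[
C\|\hat m_\ell-m_\ell\|+t\|\hat w_{j\ell}-w_{j\ell}\|+C\|\epsilon_\ell I(|\epsilon_\ell|>t)\|.
\]
Letting $N\to\infty$ and then $t\to\infty$ shows that $\hat\psi$ converges regularly to $\psi^0$. Apply Proposition \ref{p2} with $\rho=0$.
\end{proof}

\begin{remark}\label{primitive}
Suppose that $\hat m_\ell$ and $\hat w_{j\ell}$ lie in uniformly bounded Donsker classes. Sums and products of such classes are Donsker \citep[Section 2.10]{vw}, so Assumption \ref{a4} holds if $Y$ is bounded.

Theorems \ref{t2} and \ref{t3} also hold for these classes if $\E(Y^2\mid X,D)\le C$ and the weights are computed without the outcomes, as calibration weights are. To see this, put $u_\ell=\sum_j(\hat w_{j\ell}-w_{j\ell})$ and $\Delta=u_\ell\epsilon_\ell$. Then $P\Delta=0$, and $\hat\psi_\ell-\Delta$ lies in a fixed translate of a bounded Donsker class. Given all the $(D_i,X_i)$, both $N(P_N\Delta)^2$ and $P_N\Delta^2$ have mean at most $CP_Nu_\ell^2$. This is bounded, which suffices for Theorem \ref{t2}. In Theorem \ref{t3} it is $o_p(1)$ by Lemma \ref{lem}. Both conclusions of that lemma therefore hold for $\hat\psi-\psi^0$, and Proposition \ref{p2} uses regular convergence only through them.
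\end{remark}

\section{Proofs of Theorems \ref{t4} and \ref{t5}}

We use one textbook fact \citep[Example 19.7]{vdv}. A family of square-integrable functions indexed by a bounded Euclidean set is Donsker if it is Lipschitz in the index with a square-integrable Lipschitz constant.

\begin{proof}[Proof of Theorem \ref{t4}]
Fix $\ell$ and suppress it where possible. Write $e=f_{\hat\beta}-m$ and $d_j=v_{\hat\gamma_j}-w_j$ for the errors. Near the limiting parameters, $\psi_\ell$, $U_j$ and $V$ are square integrable and Lipschitz, with constant a multiple of $L^2+L|Y|$. Their fitted versions therefore converge regularly.

By Lemma \ref{lem}, $0=P_N\hat U_j=P\hat U_j+(P_N-P)U_j^*+o_p(N^{-1/2})$, and likewise for $V$. Letting $N\to\infty$ gives $PU_j^*=PV^*=0$. Then \eqref{orth} gives
\begin{align}
\ip{\dot f_{\hat\beta}}{d_j}&=P_NU^*_j+o_p(N^{-1/2})=O_p(N^{-1/2}),\label{A}\\
\textstyle\sum_j\ip{\dot v_{\hat\gamma_j}}{e}&=O_p(N^{-1/2}).\label{B}
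\end{align}
Also by \eqref{orth}, the true parameter of a correct model solves its population equation, so it equals the limit by uniqueness. Hence $P\psi^*_\ell=0$ by \eqref{product}, which proves part (2). By Propositions \ref{p1} and \ref{p2}, the limits in part (1) follow once we show that
\begin{equation}\label{goal}
-\textstyle\sum_j\ip{d_j}{e}=P_N\rho_\ell+o_p(N^{-1/2}).
\end{equation}

\emph{Correct outcome model.} Here every $c_j=0$, so $\rho_\ell=0$. With $\delta=\hat\beta-\beta^*$, we have $e=\delta^T\dot f_{\hat\beta}+O(L|\delta|^2)$. Substitution in \eqref{B} gives $\{\sum_jG_j^T+o_p(1)\}\delta=O_p(N^{-1/2})$, so $\delta=O_p(N^{-1/2})$. Then \eqref{A} gives
\[
\ip{d_j}{e}=\delta^T\ip{\dot f_{\hat\beta}}{d_j}+O_p(|\delta|^2)=O_p(N^{-1}).
\]

\emph{Correct weight models.} With $\delta_j=\hat\gamma_j-\gamma^*_j$, we have $d_j=\delta_j^T\dot v_{\hat\gamma_j}+O(L|\delta_j|^2)$. Substitution in \eqref{A} gives $\{G_j+o_p(1)\}\delta_j=P_NU_j^*+o_p(N^{-1/2})$. Therefore
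\[
-\ip{d_j}{e}=\{c_j+o_p(1)\}^T\delta_j=c_j^TG_j^{-1}P_NU^*_j+o_p(N^{-1/2}).
\]

Summing over $j$ proves \eqref{goal} in both cases. Finally, $\sum_jc_j=PV^*=0$, so $\rho_\ell=0$ when $|\cI|=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Regular convergence follows from the same Lipschitz bound. Each summand of \eqref{product} is now the product for a singleton target. By the preceding proof, it vanishes at the limiting parameters and is $o_p(N^{-1/2})$ at the fitted ones. Apply Proposition \ref{p2} with $\rho=0$.
\end{proof}

\section{Proof of Proposition \ref{p3}}

\begin{proof}
Vary only the parameters $\beta$ and $\Gamma=(\gamma_j)_{j\in\cI}$ of treatment $\ell=k'$. The bias is affine in $\beta$ with slope $\sum_jPU_j/\pi$. This slope vanishes at $\Gamma^*$, since the derivation of $PU_j^*=0$ above did not use a correct model. Thus $b(\beta,\Gamma^*)$ is a nonzero constant.

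If $(\beta^*,\Gamma^*)$ were a local minimizer of $b^2$, every nearby $(\beta,\Gamma^*)$ would be one too. Then
\[
\frac{\partial b}{\partial\gamma_j}(\beta,\Gamma^*)=\pi^{-1}\bigl\{c_j-G_j^T(\beta-\beta^*)\bigr\}
\]
would vanish for all $\beta$ near $\beta^*$. This contradicts the nonsingularity of $G_j$.
\end{proof}

\end{document}
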